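# Emergent Major Agents in Mean Field Games with Multiplicative Noises

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study a linear-quadratic consensus game of $N$ nonuniform agents with state- and control-dependent noises, in which each agent has weight $1/N$ in the population average. All but finitely many agents have mean-square stabilizable types in a compact set. The others share the unstable modes common to the population, but need not be stabilizable. Assuming positive definite weights, a spectral nondegeneracy condition and a feasibility condition, we find the limit of the open-loop Nash equilibrium as $N$ and the horizon grow. For horizons below a constant multiple of $\log N$, the mean field is the classical deterministic one. Above another such multiple, one of the exceptional agents keeps a nonvanishing influence if and only if its best mean-square growth rate exceeds the discount rate. For generic initial states, such an agent makes the mean field random and raises the average cost, and no strategies of bounded average cost restore the classical limit. For actuator noise, a weighted trace of the influence equals an entropy deficit that does not depend on the cost weights. For a scalar model, the critical horizons and the limit are explicit.

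## 1 Introduction

Mean field game theory [10, 13] rests on the idea that an agent with weight $1/N$ in the population average has no effect on the others in the limit. Agents with a lasting effect are treated in the theory of major players [4, 9, 17]. There they receive a weight of order one in the other agents' dynamics or costs, and their noise makes the mean field random. Which agents are major is thus part of the model. This paper shows that it can instead be an outcome of the game.

The mechanism is multiplicative noise, which has been studied for consensus protocols in [14, 16]. Wang, Ni and Zhang [20] brought control-dependent noise into the mean field approach to consensus. They constructed decentralized $\varepsilon$-Nash strategies for nonuniform agents and proved mean-square consensus for integrators. Their general result assumes that the consistency equations are solvable and that every agent is stabilizable.

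With additive noise, stabilizability follows from controllability. With control-dependent noise, a controllable system can lose mean-square stabilizability when the noise passes a threshold [2, 21]. However, the cost only asks the agents to stay together, so an agent beyond the threshold can have a finite cost if the others follow it. We ask whether selfish agents do follow it, and how far.

Existing convergence theorems do not answer this question. For controlled volatility, Jackson and Tangpi [11] and Bayraktar and Horikawa [3] prove that open-loop equilibria of symmetric games converge to the mean field equilibrium on a fixed horizon. Random limits without common noise appear in Lacker [12], in connection with nonuniqueness. In our game the equilibrium is unique on every finite horizon, and the horizon grows with $N$. We know of no earlier limit theorem in which equally weighted agents become major players.

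The simplest case shows the answer. Let $dx_i=(\lambda x_i+u_i)dt+\sigma_iu_idW_i$ with $\lambda>0$ and no discount. Suppose that agents $2,\dots,N$ have the same parameters, satisfy $2\lambda\sigma_i^2<1$, and start on average at $\bar x_0$. Suppose that agent 1 starts at $x_{10}$ and has
$$w=1-\frac1{2\lambda\sigma_1^2}>0 .$$
Take the horizon $\beta\log N$. If $2\lambda w\beta<1$, agent 1 is invisible in the limit, and the mean field is $e^{\lambda t}\bar x_0$. If $2\lambda w\beta>1$, the mean field approaches a trajectory driven by $W_1$ whose expectation is $e^{\lambda t}[wx_{10}+(1-w)\bar x_0]$. The weight of agent 1 has risen from $1/N$ to $w$, and it increases with the agent's own noise.

Section 2 formulates the game. Section 3 constructs the limit and proves convergence. Section 4 treats actuator noise, Section 5 checks the limit against a finite game, and Section 6 concludes. The main contributions, under assumptions A1)–A3) below, are as follows.

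(i) We find the limit of the equilibrium for nonuniform vector agents with general state- and control-dependent noise, for short and long horizons (Theorem 3.4). Solvability of consistency equations is not assumed.

(ii) We characterize the agents that become major, including the critical case (Theorem 3.6). The resulting failure of the classical limit holds for every sequence of controls of bounded average cost (Proposition 3.5).

(iii) For actuator noise we compute a weighted trace of the influence (Theorem 4.1). For a scalar model we find the horizon at which each agent becomes major (Theorem 4.3).

Several tools come from elsewhere. The game has a potential in the sense of [15]. One step uses the orthogonal decomposition behind the Efron–Stein inequality [7]. Lemma 3.3 is a stochastic relative of null controllability with vanishing energy [18]. The comparison of entropy with the capacity $1/(2\sigma^2)$, and the trace identity for minimum-energy control, come from networked stabilization [5, 8].

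We write $|z|$ for the Euclidean norm, $|z|_Q^2=z^\top Qz$, and $\gamma^+=\max(\gamma,0)$. For a set $J$ of indices, $\mathbb F^J=(\mathcal F^J_t)$ is the augmented filtration of $(W_j)_{j\in J}$. The space $\mathbb H^J$ consists of the $\mathbb F^J$-progressive processes with $\|f\|^2=\mathbb E\int_0^\infty|f|^2dt<\infty$. Subscripts, as in $\|f\|_{Q,[t,t']}$, indicate a weight and a time interval. The squared norm of a family of processes is the sum of their squared norms. Constants $c$ may change from line to line and do not depend on $N$ or the horizon.

## 2 Problem Formulation

For $i=1,\dots,N$, the state $x_i\in\mathbb R^n$ of agent $i$ satisfies
$$dx_i=(A_ix_i+B_iu_i)dt+(C_ix_i+D_iu_i)dW_i,\qquad x_i(0)=x_{i0}.\tag{2.1}$$
The $W_i$ are independent scalar Brownian motions and the $x_{i0}$ are deterministic. With $x^{(N)}=\frac1N\sum_lx_l$, the cost of agent $i$ is
$$J_i(u)=\mathbb E\int_0^Te^{-\rho t}\big\{|x_i-x^{(N)}|_Q^2+|u_i|_{R_i}^2\big\}dt,\tag{2.2}$$
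where $Q>0$, $R_i>0$, $\rho\ge0$ and $0<T\le\infty$. Multiplying states and controls by $e^{-\rho t/2}$ removes the discount and replaces $A_i$ by $A_i-\frac\rho2I$. **We make this substitution now, so that $\rho=0$ below.**

The *type* $\theta_i=(A_i,B_i,C_i,D_i,R_i,x_{i0})$ does not depend on $N$. The components of a general type $\theta$ are written $A_\theta,\dots,x_\theta$. Admissible controls are the restrictions to $[0,T)$ of processes in $\mathbb H^{\{1,\dots,N\}}$. Equilibria are open-loop: a deviation leaves the other agents' control processes unchanged. Define
$$\Phi_N(u)=\frac1N\sum_{i=1}^N\Big\{\frac{N-1}N\|x_i-x^{(N)}\|^2_{Q,[0,T]}+\|u_i\|^2_{R_i,[0,T]}\Big\}.$$

**Lemma 2.1.** *If $\Phi_N\not\equiv\infty$, it has a unique minimizer $u^N$. This is a Nash equilibrium, and*
$$\Phi_N(u)-\Phi_N(u^N)\ge\frac1N\sum_{i=1}^N\|u_i-u_i^N\|^2_{R_i,[0,T]}.\tag{2.3}$$
*If $T<\infty$, there is no other Nash equilibrium.*

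*Proof.* The state part of $\Phi_N$ is nonnegative, convex and lower semicontinuous. This gives existence, uniqueness and (2.3). Let $x^{(N)}_{-i}$ be the average of the agents other than $i$. Then
$$\tfrac{N-1}N\sum_l|x_l-x^{(N)}|_Q^2=|x_i-x^{(N)}|_Q^2+\tfrac{N-1}N\sum_{l\ne i}|x_l-x^{(N)}_{-i}|_Q^2 .$$
Thus $N\Phi_N$ equals $J_i$ plus a nonnegative term independent of $u_i$, and $u^N$ is an equilibrium. For $T<\infty$ the functional is smooth, and every equilibrium is a critical point, hence the minimizer. $\square$

For $T=\infty$, "the equilibrium" means $u^N$.

**Problem (P).** *Find the limit of the equilibrium, of its mean field and of its average cost when $N\to\infty$ and $T=T_N\to\infty$.*

A linear system is *$\gamma$-stabilizable* if some constant feedback gain gives $\mathbb E\int_0^\infty e^{-\gamma t}|x|^2dt<\infty$ for every initial state. "Stabilizable" means $0$-stabilizable. Put
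$$\gamma_i=\inf\{\gamma\in\mathbb R:\text{agent }i\text{ is }\gamma\text{-stabilizable}\}.$$
In the original variables, $\gamma_i$ is the agent's best mean-square growth rate minus $\rho$.

Fix $k\ge0$. We call agents $1,\dots,k$ *exceptional* and the others *ordinary*.

**A1)** The ordinary types lie in a compact set $\Theta$ of stabilizable types with $R_\theta>0$. Their empirical distribution converges weakly to a distribution $F$ with support $\Theta$.

The motions that all ordinary agents can perform together, without control or noise, lie in
$$\mathcal X=\{z:\ A_\theta^lz=A_{\theta'}^lz,\ \ C_\theta A_\theta^lz=0\ \text{ for all }\theta,\theta'\in\Theta,\ l\ge0\}.$$
All the $A_\theta$ leave $\mathcal X$ invariant and have the same restriction $A_0$ to it. Let the columns of $\Pi\in\mathbb R^{n\times d}$ be a basis of the spectral subspace of $A_0$ for the open right half-plane. Define $S$ by $A_0\Pi=\Pi S$, so that $-S$ is Hurwitz. We allow $d=0$.

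**A2)** $A_0$ has no eigenvalue on the imaginary axis. For $j\le k$, $A_j\Pi=\Pi S$ and $C_j\Pi=0$.

The first part of A2) excludes at most $n$ values of the discount rate.

Fix a set $\mathcal I\subset\{1,\dots,k\}$ of *assisted* agents. The two main choices are the empty set and the whole set. Consider a common motion that reacts to the noises of the assisted agents:
$$d\xi=S\xi\,dt+\sum_{l\in\mathcal I}\zeta_l\,dW_l,\qquad\xi(0)=a .\tag{2.4}$$
The error $e_i=x_i-\Pi\xi$ of any agent satisfies
$$de_i=(A_ie_i+B_iu_i)dt+(C_ie_i+D_iu_i)dW_i-\Pi\sum_{l\in\mathcal I}\zeta_l\,dW_l,\qquad e_i(0)=x_{i0}-\Pi a.\tag{2.5}$$
The equations (2.5) for $i\in\mathcal I$ form the *assisted system*, with state $y=(e_j)_{j\in\mathcal I}$ and control $(u,\zeta)$.

**A3)** The assisted system is stabilizable.

This assumption is void for $\mathcal I=\emptyset$. For the whole set it essentially says that the game is feasible.

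**Proposition 2.2.** *Assume A1)–A2), let $\mathcal I=\{1,\dots,k\}$, and let the deterministic pairs $(A_j,B_j)$, $j\le k$, be stabilizable. For all large $N$, A3) holds if and only if, from every initial state, some controls give all agents finite costs with $T=\infty$.*

*Proof.* See Appendix B. $\square$

We use two standard facts about linear Itô systems [1, 6, 19]. For a stabilizable system with a positive definite running cost, the infinite-horizon value matrix is the positive definite stabilizing solution of the algebraic Riccati equation. A mean-square stable system maps initial states and square-integrable drift and diffusion inputs boundedly to square-integrable states.

## 3 Strategy Design and Analysis

### 3.1 Optimal control for the limiting problem

We first show that a population with bounded average cost stays near a common motion.

**Lemma 3.1.** *Assume A1)–A2). There are $N_0$ and $c$ such that the following holds for $N\ge N_0$ and $2\le T\le\infty$. Let the ordinary agents have any deterministic initial states and any admissible controls. Let $m$ be $\mathbb F^{\{1,\dots,N\}}$-progressive, with*
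$$\mathcal E:=\frac1N\sum_{i>k}\big(|x_i(0)|^2+\|x_i-m\|^2_{[0,T]}+\|u_i\|^2_{[0,T]}\big)<\infty .$$
*Then there is a solution of $d\xi=S\xi dt+\sum_{l=1}^N\zeta_ldW_l$, $\xi(0)=a\in\mathbb R^d$, such that*
$$|a|^2+\|\zeta\|^2+\|m-\Pi\xi\|^2_{[0,T-1]}\le c\,\mathcal E .$$

*Proof.* See Appendix A. $\square$

We therefore seek a mean field of the form $\Pi\xi+\mu$, with $\mu$ square-integrable.

**Problem (P1).** *Given $a\in\mathbb R^d$, $\zeta,\mu\in\mathbb H^{\mathcal I}$ and an ordinary agent $i$ of type $\theta$, minimize $\|e_i-\mu\|_Q^2+\|u_i\|_{R_\theta}^2$ over $u_i\in\mathbb H^{\mathcal I\cup\{i\}}$, subject to (2.5).*

Denote the value by $\bar J_\theta(a,\zeta,\mu)$. Omitting the index $\theta$, let $P_\theta$ be the stabilizing solution of
$$A^\top P+PA+C^\top PC+Q=K^\top\Lambda K,\qquad\Lambda=R+D^\top PD,\quad K=-\Lambda^{-1}(B^\top P+D^\top PC).$$
The matrix $\bar A_\theta=A_\theta+B_\theta K_\theta$ is Hurwitz.

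**Lemma 3.2.** *Assume A1)–A2).*

*i) The optimal control of (P1) is*
$$u_i=K_\theta e_i-\Lambda_\theta^{-1}B_\theta^\top s_\theta,\qquad s_\theta(t)=-\mathbb E\Big[\int_t^\infty e^{\bar A_\theta^\top(r-t)}Q\mu(r)dr\,\Big|\,\mathcal F_t^{\mathcal I}\Big].\tag{3.1}$$
*In the norm $\|\cdot\|$ it is Lipschitz in $(a,\zeta,\mu)$, uniformly in $\theta$.*

*ii) $\frac1N\sum_{i>k}\bar J_{\theta_i}\to\int\bar J_\theta\,dF$ uniformly on bounded sets of $(a,\zeta,\mu)$.*

*iii) There are $V^*\ge0$, $a^*\in\mathbb R^d$, a matrix $G>0$, and deterministic square-integrable functions $\nu^*$ and $\Psi$, depending only on $F$ and $Q$, such that*
$$\min_\mu\int\bar J_\theta(a,\zeta,\mu)\,dF=V^*+|a-a^*|_G^2+\|\zeta\|_G^2 .\tag{3.2}$$
*The minimizer is*
$$\mu(t)=\nu^*(t)+\Psi(t)(a-a^*)+\sum_{j\in\mathcal I}\int_0^t\Psi(t-r)\zeta_j(r)dW_j(r).\tag{3.3}$$

*Proof.* See Appendix A. $\square$

Put
$$m^*(t)=\Pi e^{St}a^*+\nu^*(t),\qquad H(t)=\Pi e^{St}+\Psi(t).$$
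We call $m^*$ the *classical mean field*. Theorem 3.4 with $k=0$ shows that it is the limit for the ordinary agents alone, and that $V^*$ is their limiting average cost.

### 3.2 The assistance problem

By (3.2), the population pays $\|\zeta\|_G^2$ per agent to react to the assisted agents' noises. Call a solution $(y,u,\zeta)$ of the assisted system an *admissible triple* if all three processes lie in $\mathbb H^{\mathcal I}$. By A3), there is one from every initial state.

**Problem (P2).** *Find the infimum of $\|\zeta\|_G^2$ over the admissible triples with a given $y(0)$.*

**Lemma 3.3.** *Assume A1)–A3).*

*i) The infimum in (P2) is $|y(0)|_\Sigma^2$, where $\Sigma=\operatorname{diag}(\Sigma_j)_{j\in\mathcal I}\ge0$. Along any solution of the assisted system with locally square-integrable controls, $v(t)=\mathbb E|y(t)|_\Sigma^2$ satisfies*
$$v(t)\le v(t')+\|\zeta\|^2_{G,[t,t']},\qquad t\le t'.\tag{3.4}$$

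*ii) Let $\kappa^*$ be the supremum of the $\kappa$ for which there is $\tau>0$ such that $v(\tau)\ge e^{\kappa\tau}v(0)$ along every solution with $\zeta=0$. Then $\kappa^*>0$. For each $\kappa\in(0,\kappa^*)$ there is $c$ such that every solution satisfies*
$$v(t)\le c\,e^{-\kappa(t'-t)}v(t')+c\int_t^{t'}e^{-\kappa(r-t)/2}\,\mathbb E|\zeta(r)|^2dr,\qquad t\le t'.\tag{3.5}$$

*Proof.* See Appendix B. $\square$

Part ii) says that any need for assistance grows exponentially while it is ignored. This is the source of the time scale $\log N$.

### 3.3 Design of control strategies

Define the *influence matrices* $M_j$ by
$$\Gamma=G+\sum_{j\in\mathcal I}\Pi^\top\Sigma_j\Pi,\qquad M_j=\Gamma^{-1}\Pi^\top\Sigma_j,$$
and the excess cost by
$$\Delta=\min_a\Big\{|a-a^*|_G^2+\sum_{j\in\mathcal I}|x_{j0}-\Pi a|^2_{\Sigma_j}\Big\}.\tag{3.6}$$
The minimizer is $\hat a=a^*+\sum_jM_j(x_{j0}-\Pi a^*)$.

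The processes $\zeta$ that occur in admissible triples from a given $y(0)$ form a coset of a fixed linear subspace. The element of least $G$-norm in the closure of this coset is linear in $y(0)$, and its $G$-norm is $|y(0)|_\Sigma$. Let $\hat\zeta$ be this element for $y(0)=(x_{j0}-\Pi\hat a)_{j\in\mathcal I}$.

Let $\hat\xi$ and $\hat\mu$ be given by (2.4) and (3.3) for $(\hat a,\hat\zeta)$. The candidate mean field $\bar x=\Pi\hat\xi+\hat\mu$ is
$$\bar x(t)=m^*(t)+\sum_{j\in\mathcal I}\Big\{H(t)M_j(x_{j0}-\Pi a^*)+\int_0^tH(t-r)\hat\zeta_j(r)dW_j(r)\Big\}.\tag{3.7}$$
For an ordinary agent, let $\hat u_i$ be the control (3.1) for $(\hat a,\hat\zeta,\hat\mu)$. It uses only the agent's own state and the noises of the assisted agents, as in a game with major players.

### 3.4 The limit of the Nash equilibrium

We consider horizons $T_N\to\infty$, allowing $T_N=\infty$, that satisfy the following conditions. Here $1/0=\infty$.

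**H1)** Either $\Sigma=0$ or $\liminf T_N/\log N>1/\kappa^*$.

**H2)** For each exceptional agent $j\notin\mathcal I$, $\limsup T_N/\log N<1/\gamma_j^+$.

For $\mathcal I=\emptyset$ only H2) matters, and $\bar x=m^*$, $\Delta=0$. For $\mathcal I=\{1,\dots,k\}$ only H1) matters, and it covers all horizons beyond a constant multiple of $\log N$.

**Theorem 3.4.** *Assume A1)–A3) and H1)–H2). The equilibrium $u^N$ exists for large $N$. Its mean field and controls satisfy*
$$\|x^{(N)}-\bar x\|_{[0,t]}\to0\quad\text{for every }t<\infty,\qquad\frac1N\sum_{i>k}\|u_i^N-\hat u_i\|^2_{[0,T_N]}\to0 .$$
*Moreover,*
$$\frac1N\sum_{i>k}J_i(u^N)\to V^*+\Delta,\qquad\frac1N\sum_{j\le k}J_j(u^N)\to0 .$$

The proof uses a lower bound that does not involve equilibrium at all. In particular, the bound applies to the admissible control processes generated by closed-loop or cooperative strategies.

**Proposition 3.5.** *Assume A1)–A3) and H1). Consider any sequence of admissible controls with $\sup_N\frac1N\sum_{i=1}^NJ_i<\infty$.*

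*i) $\liminf\frac1N\sum_{i>k}J_i\ge V^*+\Delta$.*

*ii) Suppose that $\|x^{(N)}-m\|_{[0,t]}\to0$ for all $t$, with $m$ deterministic. Then there is a unique $a$ with $m-\Pi e^{S\cdot}a\in L^2(0,\infty)$, and $\Sigma_j(x_{j0}-\Pi a)=0$ for all $j\in\mathcal I$. In particular, $m\ne m^*$ if $\Delta>0$.*

*Proof.* See Appendix C. $\square$

*Proof of Theorem 3.4.* Fix $\varepsilon\in(0,1)$. Choose an admissible triple $(y,u,\zeta)$ from $(x_{j0}-\Pi\hat a)_j$ with $\|\zeta-\hat\zeta\|\le\varepsilon$. Let $\xi$ and $\mu$ be given by (2.4) and (3.3) for $(\hat a,\zeta)$, and put $m=\Pi\xi+\mu$. Define comparison controls $\tilde u$ as follows.

- An ordinary agent uses the optimal control of (P1) for $(\hat a,\zeta,\mu)$.
- An assisted agent uses $u_j$. Its cost of tracking $m$ is bounded independently of $N$.
- For an exceptional $j\notin\mathcal I$, H2) provides $\gamma>\gamma_j^+$ with $e^{\gamma T_N}=o(N)$. This agent applies a $\gamma$-stabilizing gain to $e_j$. Its cost of tracking $m$ on $[0,T_N]$ is $O(e^{\gamma T_N})=o(N)$.

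We have $\frac1N\sum_i|\tilde x_i-m|_Q^2=\frac1N\sum_i|\tilde x_i-\tilde x^{(N)}|_Q^2+|\tilde x^{(N)}-m|_Q^2$. Hence Lemma 3.2 gives
$$\limsup_N\Big\{\Phi_N(\tilde u)+\tfrac{N-1}N\|\tilde x^{(N)}-m\|^2_{Q,[0,T_N]}\Big\}\le V^*+|\hat a-a^*|_G^2+\|\zeta\|_G^2\le V^*+\Delta+c\varepsilon,\tag{3.8}$$
with $c$ independent of $\varepsilon$.

So $u^N$ exists. Since $\frac{N-1}{N^2}\sum_iJ_i\le\Phi_N\le\frac1N\sum_iJ_i$, it has bounded average cost, and Proposition 3.5 applies. As $\varepsilon$ is arbitrary, we obtain $\Phi_N(u^N)\to V^*+\Delta$ and both assertions about costs.

Now (2.3) and (3.8) give
$$\limsup_N\Big\{\frac1N\sum_{i=1}^N\|\tilde u_i-u_i^N\|^2_{[0,T_N]}+\|\tilde x^{(N)}-m\|^2_{[0,T_N]}\Big\}\le c\varepsilon .$$
By Gronwall's inequality, $\|x^{(N)}-\tilde x^{(N)}\|^2_{[0,t]}$ is at most a constant $c_t$ times the first term. Also $\|m-\bar x\|_{[0,t]}\le c_t\varepsilon$, and $\|\tilde u_i-\hat u_i\|\le c\varepsilon$ for $i>k$ by Lemma 3.2 i). Let $\varepsilon\to0$. $\square$

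We next identify the agents that actually appear in (3.7).

**Theorem 3.6.** *Assume A1)–A3). For $j\in\mathcal I$ the following are equivalent:*

*(a) $\bar x$ depends on $x_{j0}$; (b) $M_j\ne0$; (c) $\Sigma_j\ne0$; (d) $\gamma_j>0$.*

*The process $\bar x$ is deterministic if and only if $\Delta=0$. Consequently, if $\gamma_j>0$ and $x_{j0}$ lies outside the proper affine subspace $\Pi a^*+\ker\Sigma_j$, then $\bar x$ is random and $\Delta>0$.*

*Proof.* If $\Sigma_j=0$, neither $\hat a$ nor $\hat\zeta$ depends on $x_{j0}$, so (a) implies (c). For $a\ne0$ the function $H(\cdot)a$ is not square-integrable, hence not zero. Taking expectations in (3.7) shows that (b) implies (a).

Suppose $M_j=0$, that is, $\Sigma_j\Pi=0$. By inequality (B.4) of Appendix B, $\mathbb E|y_j(t)|^2_{\Sigma_j}$ is then nondecreasing under every $(u,\zeta)$. Assumption A3) forces $\Sigma_j=0$. So (c) implies (b).

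Assume (c). Start $y_j$ outside $\ker\Sigma_j$, keep the other components at zero, and put $\zeta=0$. By (3.5), $\mathbb E|y_j(t)|^2\ge c^{-1}e^{\kappa t}$ under every feedback. This gives (d).

Assume (d), and take $0<\gamma<\gamma_j$. Lemma B.1, applied with $A_j-\frac\gamma2I$, gives a nonzero $Y\ge0$ such that
$$f(z,u):=2z^\top Y(A_jz+B_ju)+|C_jz+D_ju|_Y^2\ge\gamma|z|_Y^2 .$$
If $f(z,u)=0$, then $Yz=0$, and therefore $|C_jz+D_ju|_Y=0$. Comparing the kernels of these nonnegative quadratic forms gives $|C_jz+D_ju|_Y^2\le cf(z,u)$. In the assisted system, the drift of $|y_j|_Y^2$ is thus at least
$$f(y_j,u_j)-2(C_jy_j+D_ju_j)^\top Y\Pi\zeta_j\ge-c|\zeta_j|^2 .$$
Every admissible triple therefore satisfies $|y_j(0)|_Y^2\le c\|\zeta\|_G^2$. Hence $Y\le c\Sigma_j$, which gives (c).

If $\Delta=0$, then $\hat\zeta=0$ and $\bar x=m^*$. Conversely, let $\bar x$ be deterministic. Then $\Pi(\hat\xi-\mathbb E\hat\xi)=\mathbb E\hat\mu-\hat\mu$ is square-integrable, which forces $\hat\zeta=0$ because $-S$ is Hurwitz. Thus $\Sigma_j(x_{j0}-\Pi\hat a)=0$ for all $j$. The first-order condition in (3.6) then gives $\hat a=a^*$, so $\Delta=0$. The last assertion follows from (3.6). $\square$

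## 4 Systems with actuator noise

### 4.1 The model of vector agents

Suppose that the noise of agent $j$ multiplies its input:
$$dx_j=A_jx_jdt+B_ju_j(dt+\sigma_jdW_j),\qquad\sigma_j\ne0 .\tag{4.1}$$
Define its *entropy deficit* by
$$\delta_j=\max_U\Big\{\operatorname{tr}(A_j^\top|_U)-\frac{\dim(B_j^\top U)}{2\sigma_j^2}\Big\},\tag{4.2}$$
where $U$ ranges over the $A_j^\top$-invariant subspaces, including $\{0\}$. For a stabilizable single-input pair $(A_j,B_j)$, this is $(h_j-\frac1{2\sigma_j^2})^+$, where the entropy $h_j$ is the sum of the unstable eigenvalues of $A_j$.

**Theorem 4.1.** *Assume A1)–A3), and let agent $j\in\mathcal I$ have the form (4.1). Then*
$$\operatorname{tr}(SM_j\Pi)=\delta_j .$$
*In particular, this trace does not depend on the cost weights or on the other agents.*

*Proof.* We omit the index $j$, and use the matrices $\Sigma^\varepsilon$, $\Gamma_\varepsilon$, $Z^\varepsilon$ and $Z$ of Appendix B.

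*Lower bound.* Put $\Lambda=\varepsilon I+\sigma^2B^\top Z^\varepsilon B$ and $L=(\Sigma^\varepsilon)^{1/2}$, and define
$$\tilde A=LAL^{-1},\qquad\tilde B=LB\Lambda^{-1/2},\qquad\Omega=L\Pi\Gamma_\varepsilon^{-1}\Pi^\top L .$$
Equations (B.2) and (B.3) give
$$\tilde A+\tilde A^\top+\varepsilon L^{-2}=\tilde B\tilde B^\top,\qquad\tilde B^\top(I-\Omega)\tilde B\le\sigma^{-2}I .$$
Let $U$ be $A^\top$-invariant. Let $E$ be the orthogonal projection onto the $\tilde A^\top$-invariant subspace $L^{-1}U$. Let $E_1$ be the orthogonal projection onto $\tilde B^\top L^{-1}U$, which has dimension $\dim(B^\top U)$. Then
$$2\operatorname{tr}(A^\top|_U)\le\operatorname{tr}(\tilde B^\top E\tilde B)\le\operatorname{tr}(E_1\tilde B^\top\tilde B)\le\sigma^{-2}\dim(B^\top U)+\operatorname{tr}(\Omega\tilde B\tilde B^\top).$$
Since $A\Pi=\Pi S$, the last trace equals
$$2\operatorname{tr}(S\Gamma_\varepsilon^{-1}\Pi^\top\Sigma^\varepsilon\Pi)+\varepsilon\operatorname{tr}(\Pi\Gamma_\varepsilon^{-1}\Pi^\top).$$
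This tends to $2\operatorname{tr}(SM\Pi)$ as $\varepsilon\to0$. Hence $\operatorname{tr}(SM\Pi)\ge\delta$.

*Upper bound.* If $\Sigma=0$, the trace is $0\le\delta$. Otherwise, redefine $L$ as a matrix of full row rank with $\Sigma=L^\top L$. By (B.4), $A^\top\Sigma+\Sigma A\ge0$. This form vanishes on $\ker\Sigma$, so $\ker\Sigma$ is $A$-invariant. Thus $LA=\tilde AL$ for some $\tilde A$, and $U=\operatorname{range}L^\top$ is $A^\top$-invariant with $\operatorname{tr}(A^\top|_U)=\operatorname{tr}\tilde A$.

Put $\Omega=L\Pi\Gamma^{-1}\Pi^\top L^\top$. Then $Z=L^\top(I-\Omega)L$, and $\Omega<I$ because $G>0$. Let the columns of $\tilde B$ be a basis of the range of $LB$; their number is $\dim(B^\top U)$. Consider the infimum of
$$\sigma^2\int_0^\infty|\tilde Bb|^2_{I-\Omega}\,dt$$
over square-integrable solutions of $\dot z=\tilde Az+\tilde Bb$ with $z(0)=Ly$.

By (B.4), the infimum is at least $|Ly|^2$. Since $Z\le Z^\varepsilon$, applying $L$ to the optimal trajectory for (B.2) shows that it is at most $|y|^2_{\Sigma^\varepsilon}$, which tends to $|Ly|^2$. So its value matrix is $I$.

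The control weight is positive definite. Adding a state weight $\eta I$ and letting $\eta\downarrow0$ therefore shows that the value matrix satisfies the Riccati equation
$$\tilde A+\tilde A^\top=\sigma^{-2}\tilde B\big(\tilde B^\top(I-\Omega)\tilde B\big)^{-1}\tilde B^\top .$$
Multiply by $I-\Omega$ and take traces. As $\operatorname{tr}(\tilde A\Omega)=\operatorname{tr}(SM\Pi)$, we obtain
$$\operatorname{tr}(SM\Pi)=\operatorname{tr}(A^\top|_U)-\frac{\dim(B^\top U)}{2\sigma^2}\le\delta.\qquad\square$$

**Remark 4.2.** The population can absorb only a limited total deficit. If $d\ge1$ and all assisted agents have the form (4.1), then A1)–A3) imply $\sum_{j\in\mathcal I}\delta_j<\operatorname{tr}S$. Indeed, following a common motion costs nothing, so $G\le e^{S^\top t}Ge^{St}$. Thus $GS+S^\top G\ge0$, and this matrix is nonzero because $\operatorname{tr}S>0$. By Theorem 4.1,
$$\operatorname{tr}S-\sum_j\delta_j=\tfrac12\operatorname{tr}\big(\Gamma^{-1}(GS+S^\top G)\big)>0 .$$

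### 4.2 The model of scalar agents

Let $Q=1$ and
$$dx_i=(\lambda x_i+u_i)dt+\sigma_iu_idW_i,\qquad\lambda>0 .$$
Suppose the ordinary agents have common parameters $\sigma$ and $R$ with $2\lambda\sigma^2<1$, and satisfy A1). Let $\bar x_0$ be their limiting mean initial state. Put $\Lambda=R+\sigma^2P$, where $P>0$ solves $2\lambda P+1=P^2/(R+\sigma^2P)$. Suppose each exceptional agent has
$$w_j:=1-\frac1{2\lambda\sigma_j^2}>0 .$$

**Theorem 4.3.** *Let $T_N\to\infty$ and $T_N/\log N\to\beta\in[0,\infty]$, with $2\lambda w_j\beta\ne1$ for all $j\le k$. Put*
$$\mathcal I=\{j:2\lambda w_j\beta>1\},\qquad w=\sum_{j\in\mathcal I}w_j .$$
*Then A3) holds if and only if $w<1$. In that case the conclusions of Theorem 3.4 hold, and $\bar x$ is determined by*
$$\begin{aligned}
\xi&=(1-w)\bar x+\sum_{j\in\mathcal I}w_jz_j,\\
d\bar x&=\lambda\bar x\,dt-2\lambda(\bar x-\xi)dt,&&\bar x(0)=\bar x_0,\\
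dz_j&=\lambda z_j\,dt-2\lambda(z_j-\xi)(dt+\sigma_jdW_j),&&z_j(0)=x_{j0}.
\end{aligned}\tag{4.3}$$
*The excess cost is*
$$\Delta=\frac{2\lambda\Lambda}{1-w}\Big\{(1-w)(\bar x_0-\xi(0))^2+\sum_{j\in\mathcal I}w_j(x_{j0}-\xi(0))^2\Big\}.$$

*Proof.* Here $\Pi=1$ and $S=\lambda$. By (A.1), tracking a deterministic function costs the same as for the noiseless system with control weight $\Lambda$. Minimizing over that function leaves the minimum-energy stabilization of the mean. From $z$, this has cost $2\lambda\Lambda z^2$ and trajectory $ze^{-\lambda t}$. Hence
$$a^*=\bar x_0,\qquad G=2\lambda\Lambda,\qquad\nu^*=0,\qquad\Psi(t)=-e^{-\lambda t}.$$

If A3) holds, Theorem 4.1 gives $M_j=w_j$, so $w=1-G/\Gamma<1$. For the converse, take $\omega_j>0$ with $\omega=\sum_j\omega_j<1$, and use the feedback $u_j=-2\lambda y_j$, $\zeta_j=\omega_j\sigma_ju_j$. The drift of $\sum_j\omega_jy_j^2$ is
$$\sum_j2\lambda\omega_j\big[2\lambda\sigma_j^2(1-\omega_j)-1\big]y_j^2-(1-\omega)\sum_j\zeta_j^2 .$$
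If $w<1$, we may take $\omega_j=w_j$. The brackets then vanish and the drift is negative definite, which proves A3).

We now have $\Gamma=G/(1-w)$ and $\Sigma_j=w_j\Gamma$. Integrating the drift gives $\|\zeta\|_G^2=|y(0)|_\Sigma^2$, so this feedback produces $\hat\zeta$. By (3.3), $d\hat\mu=-\lambda\hat\mu\,dt-\sum_j\hat\zeta_jdW_j$. The process $\chi=(1-w)\hat\mu+\sum_jw_jy_j$ starts at zero and satisfies $d\chi=-\lambda\chi\,dt$, so it vanishes. Setting $z_j=y_j+\hat\xi$ gives (4.3), and (3.6) gives $\Delta$.

Finally, without assistance,
$$\frac d{dt}\mathbb Ey_j^2=\mathbb E\big[2\lambda y_j^2+2y_ju_j+\sigma_j^2u_j^2\big]\ge2\lambda w_j\,\mathbb Ey_j^2,$$
with equality for $u_j=-y_j/\sigma_j^2$. Thus $\gamma_j=2\lambda w_j$ and $\kappa^*\ge\min_{j\in\mathcal I}\gamma_j$. Conditions H1) and H2) follow. $\square$

As the horizon grows, and as long as $w<1$, the exceptional agents become major one after another, the noisiest first.

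## 5 Numerical example

Take the scalar model with $\lambda=1$, $R_i=1$ and $k=1$. Let $\sigma_1=1$ and $x_{10}=1$, and let the ordinary agents be noiseless and start at $0$. The classical limit predicts that they stay at $0$ and pay nothing. For $\beta>1$, Theorem 4.3 instead gives $w=\frac12$, $\mathbb E\bar x(t)=\sinh t$, an initial control equal to $1$, and $\Delta=1$.

This game can also be solved directly. By convexity, all ordinary agents use the same control. With $y=x_1-x_2$,
$$N\Phi_N=\mathbb E\int_0^T\big\{(1-\tfrac1N)^2y^2+u_1^2+(N-1)u_2^2\big\}dt .$$
The minimum is $p(T)$, where
$$\dot p=p+\Big(1-\frac1N\Big)^2+\frac p{1+p}-\frac{p^2}{N-1},\qquad p(0)=0,$$
and $u_2(0)=p(T)/(N-1)$. The solution grows like $e^T$ until it is of order $N$, which happens at $T\approx\log N$. For $T=\infty$, the positive stationary solution gives the following values.

| $N$ | $p$ | $\Phi_N(u^N)$ | $u_2(0)$ |
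|---|---|---|---|
| 10 | 10.48 | 1.048 | 1.164 |
| 100 | 100.93 | 1.009 | 1.020 |
| 1000 | 1000.99 | 1.001 | 1.002 |
| Limit from Theorem 4.3 | | 1 | 1 |
| Classical limit | | 0 | 0 |

## 6 Concluding remarks

In a population with a common unstable mode, a weight of $1/N$ does not make an agent negligible. Under A1)–A3), and beyond a logarithmic horizon, the exceptional agents that become major are exactly those whose best mean-square growth rate exceeds the discount rate.

Some questions remain open. For vector agents, H1) and H2) may leave a range of logarithmic horizons uncovered. We have not proved convergence of the exceptional agents' own trajectories. For closed-loop equilibria of bounded average cost, Proposition 3.5 excludes the classical limit when $\Delta>0$, but does not identify what replaces it.

## Appendix A: Proofs of Lemma 3.1 and Lemma 3.2

*Proof of Lemma 3.1.* *Step 1: $m$ is close to $\mathcal X$.* By a dimension count, finitely many types $\vartheta_1,\dots,\vartheta_p\in\Theta$ already define $\mathcal X$. Repeating a type if necessary, assume $p\ge2$. For $p$ uncontrolled agents of these types, started at $z=(z_1,\dots,z_p)$, put
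$$O(z)=\mathbb E\int_0^1\sum_l|x_l-x_1|^2dt .$$
If $O(z)=0$, the independent processes $x_l$ coincide and are therefore deterministic. They equal $e^{A_{\vartheta_l}t}z_1$, and $C_{\vartheta_l}e^{A_{\vartheta_l}t}z_1=0$. Differentiation gives $z_1=\dots=z_p\in\mathcal X$. Conversely, $O$ vanishes at such $z$ for every $p$-tuple of types in $\Theta$.

By continuity, $\operatorname{dist}(z_1,\mathcal X)^2\le cO(z)$ for all tuples in a product of neighborhoods of the $\vartheta_l$ in $\Theta$. These neighborhoods have positive $F$-measure. For large $N$ there are thus at least $N/c$ disjoint tuples $(i_1,\dots,i_p)$ of ordinary agents with such types.

Apply the inequality conditionally at time $t$. On $[t,t+1]$, the controlled and uncontrolled solutions with the same value at $t$ differ in norm by at most $c\|u_i\|_{[t,t+1]}$. Hence
$$\mathbb E\operatorname{dist}(x_{i_1}(t),\mathcal X)^2\le c\sum_l\big(\|x_{i_l}-m\|^2_{[t,t+1]}+\|u_{i_l}\|^2_{[t,t+1]}\big).$$
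Integrating in $t$ and averaging over the tuples gives $\|\operatorname{dist}(m,\mathcal X)\|^2_{[0,T-1]}\le c\mathcal E$.

*Step 2: construction of $\xi$.* Let $\pi$ be the orthogonal projection onto $\mathcal X$, and now put $z=\frac1{N-k}\sum_{i>k}\pi x_i$. By Step 1,
$$\|m-z\|^2_{[0,T-1]}+\frac1N\sum_{i>k}\|x_i-z\|^2_{[0,T-1]}\le c\mathcal E .$$
Moreover $dz=(A_0z+g)dt+\sum_{i>k}h_idW_i$, where
$$g=\frac1{N-k}\sum_{i>k}\pi\big(A_i(x_i-z)+B_iu_i\big),\qquad h_i=\frac{\pi\big(C_i(x_i-z)+D_iu_i\big)}{N-k}.$$
Set $g$ and $h$ to zero after $T-1$, and continue $z$ by this equation. Then $|z(0)|^2+\|g\|^2+\|h\|^2\le c\mathcal E$.

By A2), we can split $z=z^s+\Pi z^u$ into stable and unstable parts, and similarly $g$ and $h$. The stable part satisfies $\|z^s\|^2\le c\mathcal E$. Put
$$\eta(t)=\mathbb E\Big[\int_t^\infty e^{S(t-r)}g^u(r)dr\,\Big|\,\mathcal F_t^{\{1,\dots,N\}}\Big].$$
The Cauchy–Schwarz and Young inequalities give $\sup_t\mathbb E|\eta(t)|^2+\|\eta\|^2\le c\mathcal E$. By martingale representation, $d\eta=(S\eta-g^u)dt+\sum_lh_l'dW_l$. Itô's formula for $|\eta|^2$ then gives $\|h'\|^2\le c\mathcal E$. The process $\xi=z^u+\eta$ has the required properties. $\square$

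*Proof of Lemma 3.2.* i) Omit $\theta$. For $\nu\in L^2(0,\infty)$, define $(\mathcal L\nu)(t)=-\int_t^\infty e^{\bar A^\top(r-t)}Q\nu(r)dr$ and
$$\phi_\theta(z,\nu)=|z|_P^2+2z^\top(\mathcal L\nu)(0)+\|\nu\|_Q^2-\|B^\top\mathcal L\nu\|^2_{\Lambda^{-1}}.\tag{A.1}$$
Regard $\mu$ as an $L^2(0,\infty)$-valued random variable. Martingale representation and adaptedness give
$$\mu(t)=\nu_0(t)+\sum_{j\in\mathcal I}\int_0^t\nu_j^r(t-r)dW_j(r),\qquad\|\mu\|^2=\|\nu_0\|^2+\sum_j\mathbb E\int_0^\infty\|\nu_j^r\|_{L^2}^2dr .$$
Here $r\mapsto\nu_j^r$ is progressive with values in $L^2(0,\infty)$. Conversely, every such family of finite norm defines a $\mu\in\mathbb H^{\mathcal I}$.

By the stochastic Fubini theorem, $s$ has the same representation with $\mathcal L\nu_0$ and $\mathcal L\nu_j^r$. In particular,
$$ds=(Q\mu-\bar A^\top s)dt+\sum_j(\mathcal L\nu_j^t)(0)dW_j .$$
A control of finite cost has $\|e_i\|<\infty$. Apply Itô's formula to $|e_i|_P^2+2s^\top e_i$, and let time tend to infinity along a sequence on which the terminal expectation vanishes. The cost equals $\|u_i-Ke_i+\Lambda^{-1}B^\top s\|_\Lambda^2$ plus
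$$\bar J_\theta(a,\zeta,\mu)=\phi_\theta(x_\theta-\Pi a,\nu_0)+\sum_j\mathbb E\int_0^\infty\phi_\theta(-\Pi\zeta_j(r),\nu_j^r)\,dr .\tag{A.2}$$
Since $K$ is stabilizing, (3.1) has finite cost and is optimal. The stabilizing solution $P_\theta$ is continuous in $\theta$ by the implicit function theorem. Compactness makes the closed-loop stability bounds uniform, which gives the Lipschitz property.

ii) The kernel $e^{\bar A_\theta^\top t}$ depends continuously on $\theta$ in $L^1\cap L^2$, so the quadratic form $\phi_\theta$ is continuous in $\theta$ in norm. By (A.2), the functions $\theta\mapsto\bar J_\theta(a,\zeta,\mu)$ are bounded and equicontinuous when $(a,\zeta,\mu)$ ranges over a bounded set. Weak convergence is uniform on such a family, by the Arzelà–Ascoli theorem.

iii) We claim that
$$|a|^2+\|\nu\|^2\le c\int\phi_\theta(-\Pi a,\nu)\,dF .\tag{A.3}$$
Start the ordinary agents at zero, and let them track $m=\Pi e^{St}a+\nu$ optimally. By (A.2), $\mathcal E\le\frac cN\sum_{i>k}\phi_{\theta_i}(-\Pi a,\nu)$. Take $\xi$ from Lemma 3.1 with $T=\infty$. The function
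$$\mathbb E(m-\Pi\xi)=\nu+\Pi e^{St}(a-\xi(0))$$
is square-integrable, so $\xi(0)=a$. Hence $|a|^2+\|\nu\|^2\le c\mathcal E$, and letting $N\to\infty$ proves (A.3).

By (A.3), $\min_\nu\int\phi_\theta(-\Pi a,\nu)dF=|a|_G^2$ with $G>0$, and the minimizer is a linear function $\Psi a$. The functional $\int\phi_\theta(x_\theta-\Pi a,\nu)dF$ has the same quadratic part. It therefore has a unique minimizer $(a^*,\nu^*)$, with minimum $V^*$. Minimizing the integral of (A.2) separately in $\nu_0$ and in each $\nu_j^r$ gives (3.2) and (3.3). $\square$

## Appendix B: Proofs of Lemma 3.3 and Proposition 2.2

Let $\mathbf A$ and $\mathbf B$ be the block diagonal matrices of the $A_j$ and $B_j$, $j\in\mathcal I$. Let $\mathbf\Pi a=(\Pi a,\dots,\Pi a)$, and let $\iota_j$ insert a vector into block $j$. We first record the dual form of the linear matrix inequality criterion for stabilizability in [1].

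**Lemma B.1.** *If $dy=(Ay+Bu)dt+\sum_l(C_ly+D_lu)dW_l$ is not stabilizable, there is a nonzero $Y\ge0$ such that*
$$2y^\top Y(Ay+Bu)+\sum_l|C_ly+D_lu|_Y^2\ge0\quad\text{for all }y,u.\tag{B.1}$$

*Proof.* For $\mathcal M=\begin{pmatrix}X&X_1^\top\\X_1&X_2\end{pmatrix}\ge0$, put
$$\mathcal A(\mathcal M)=AX+XA^\top+BX_1+X_1^\top B^\top+\sum_l[C_l\ D_l]\,\mathcal M\,[C_l\ D_l]^\top .$$
If $\mathcal A(\mathcal M)<0$, we may assume $\mathcal M>0$. For $K=X_1X^{-1}$ we have $X_2\ge KXK^\top$. Then $X$ satisfies the strict closed-loop Lyapunov inequality, and $K$ is stabilizing, a contradiction.

So the convex cone of values of $\mathcal A$ misses the negative definite cone. Separation gives a nonzero $Y\ge0$ with $\operatorname{tr}(Y\mathcal A(\mathcal M))\ge0$ for all $\mathcal M\ge0$. Take $\mathcal M$ of rank one. $\square$

*Proof of Lemma 3.3.* i) Add $\varepsilon\|y\|^2+\varepsilon\|u\|^2$ to the cost of (P2), and let $\Sigma^\varepsilon>0$ be the value matrix. As $\varepsilon\downarrow0$, it decreases to a matrix $\Sigma$. Exchanging the two infima shows that $\Sigma$ is the value matrix of (P2).

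Define $Z_j^\varepsilon$ by
$$|z|^2_{Z_j^\varepsilon}=\min_b\big\{|\iota_jz-\mathbf\Pi b|^2_{\Sigma^\varepsilon}+|b|_G^2\big\},$$
and define $Z_j$ in the same way from $\Sigma$. Then $Z_j^\varepsilon\downarrow Z_j$. Minimizing over $\zeta$ in the Riccati equation for $\Sigma^\varepsilon$ gives
$$\min_u\Big\{2y^\top\Sigma^\varepsilon(\mathbf Ay+\mathbf Bu)+\sum_j\big(|C_jy_j+D_ju_j|^2_{Z_j^\varepsilon}+\varepsilon|y_j|^2+\varepsilon|u_j|^2\big)\Big\}=0 .\tag{B.2}$$
With the $Z_j^\varepsilon$ held fixed, this is the Riccati equation of a deterministic problem with a positive definite running cost. Its positive definite solution is the value matrix of that problem. The problem splits over $j$, so $\Sigma^\varepsilon$ and $\Sigma$ are block diagonal. Consequently,
$$Z_j^\varepsilon=\Sigma_j^\varepsilon-\Sigma_j^\varepsilon\Pi\Gamma_\varepsilon^{-1}\Pi^\top\Sigma_j^\varepsilon,\qquad\Gamma_\varepsilon=G+\sum_l\Pi^\top\Sigma_l^\varepsilon\Pi,\tag{B.3}$$
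and the same formula holds without $\varepsilon$. Letting $\varepsilon\to0$ in (B.2) gives
$$2z^\top\Sigma_j(A_jz+B_ju)+|C_jz+D_ju|^2_{Z_j}\ge0\quad\text{for all }z,u .\tag{B.4}$$
By the definition of $Z_j$, the drift of $|y|_\Sigma^2$ is thus at least $-|\zeta|_G^2$. This proves (3.4).

ii) Assume $\Sigma\ne0$, as otherwise there is nothing to prove. Let $q_t(z)$ be the infimum of $v(t)$ over the solutions with $y(0)=z$ and $\zeta=0$. It is a nonnegative quadratic form, and it is nondecreasing in $t$ by (3.4).

*Step 1: $q_t$ vanishes on $\ker\Sigma$.* From $z\in\ker\Sigma$ there are admissible triples with $\|\zeta\|$ arbitrarily small. Letting $t'\to\infty$ in (3.4) along a suitable sequence gives $v(t)\le\|\zeta\|_G^2$. Removing $\zeta$ while keeping $u$ changes $y(t)$ by at most $c_t\|\zeta\|$ in $L^2$. Hence $q_t(z)=0$.

*Step 2: if $\sup_tq_t(z)<b<\infty$, then $\Sigma z=0$.* The idea is to average many plans that give assistance at widely separated times.

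Take an orthonormal eigenbasis $(f_\alpha)$ of $\Sigma$. For each $f_\alpha$ with a positive eigenvalue, fix an admissible triple from $f_\alpha$, with assistance $\zeta^\alpha$. Given an integer $p$, choose $\ell>0$ such that $\|\zeta^\alpha\|_{[\ell,\infty)}\le p^{-1/2}$ for these $\alpha$. Choose a solution $y$ from $z$ with $\zeta=0$ and $v(p\ell)\le b$. By (3.4), $v\le b$ on $[0,p\ell]$.

For $l=1,\dots,p$, define an admissible triple as follows. Follow $y$ up to time $l\ell$. Then continue with the sum over $\alpha$ of $f_\alpha^\top y(l\ell)$ times the triple from $f_\alpha$, driven by the Brownian increments after $l\ell$. For $f_\alpha\in\ker\Sigma$, use triples whose assistance is so small that their total contribution to $\zeta$ has norm at most $p^{-1/2}$.

For the other $\alpha$, the coefficients $f_\alpha^\top y(l\ell)$ have second moments at most $cb$, and they are independent of the later increments. So the assistance in the $l$-th triple is the sum of two terms. One is supported in $[l\ell,(l+1)\ell)$ and has norm at most $c$. The other has norm at most $cp^{-1/2}$. Here $c$ does not depend on $p$.

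The average of the $p$ triples is admissible from $z$. Since the intervals are disjoint, its assistance has norm at most $cp^{-1/2}$. Thus $|z|_\Sigma^2\le c/p$ for all $p$, and $\Sigma z=0$.

*Step 3: conclusion.* By Steps 1 and 2, the forms $q_t$ are defined on the quotient by $\ker\Sigma$, and they increase to infinity at each point of its unit sphere. By compactness, $q_\tau(z)\ge2|z|_\Sigma^2$ for some $\tau$ and all $z$. Hence $\kappa^*>0$.

Let $0<\kappa<\kappa^*$, and take a corresponding $\tau$. On $[t,t+\tau]$, compare a solution with the one that has the same $y(t)$ and the same $u$, but $\zeta=0$. Conditioning at time $t$ and using the triangle inequality gives
$$v(t)^{1/2}\le e^{-\kappa\tau/2}v(t+\tau)^{1/2}+c\|\zeta\|_{[t,t+\tau]} .$$
Iterate this, apply the Cauchy–Schwarz inequality to the resulting sum, and use (3.4) on the last incomplete interval. This proves (3.5). $\square$

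Below we use the following consequence of the independence of the $W_i$. For a process $f$, put $f^J(t)=\mathbb E[f(t)\,|\,\mathcal F_t^J]$. The map $f\mapsto f^J$ is the orthogonal projection onto $\mathbb H^J$. It sends $\int f\,dW_l$ to $\int f^JdW_l$ if $l\in J$, and to zero otherwise.

*Proof of Proposition 2.2.* Under A3), take $a=0$ and an admissible triple, and let the ordinary agents use $K_{\theta_i}e_i$. All errors and controls are then square-integrable, so all costs are finite.

Conversely, fix any $z=(x_{j0})_{j\le k}$ and controls of finite cost. Apply Lemma 3.1 with $m=x^{(N)}$ and $T=\infty$. Projecting the exceptional agents' errors onto $\mathbb H^{\mathcal I}$ gives an admissible triple from $z-\mathbf\Pi a$, for some $a$.

Suppose A3) fails, and take $Y$ from Lemma B.1. Then $\mathbb E|y|_Y^2$ is nondecreasing along every solution, so $Y(z-\mathbf\Pi a)=0$. Since $z$ was arbitrary, the $\zeta_j$ can be chosen to cancel every diffusion term in (B.1). Thus $y^\top Y(\mathbf Ay+\mathbf Bu)\ge0$ for all $y,u$. Stabilizability of $(\mathbf A,\mathbf B)$ forces $Y=0$, a contradiction. $\square$

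## Appendix C: Proof of Proposition 3.5

Replacing $T_N$ by $\min(T_N,N)$ preserves H1) and does not increase the costs. So assume $T=T_N<\infty$. Apply Lemma 3.1 with $m=x^{(N)}$, and put $\mu=x^{(N)}-\Pi\xi$ and $e_i=x_i-\Pi\xi$. Then
$$|a|^2+\sum_{l=1}^N\|\zeta_l\|^2+\|\mu\|^2_{[0,T-1]}+\frac1N\sum_{i=1}^N\|e_i\|^2_{[0,T-1]}\le c .\tag{C.1}$$
The process $y=(e_j^{\mathcal I})_{j\in\mathcal I}$ solves the assisted system with assistance $\zeta^{\mathcal I}=(\zeta_j^{\mathcal I})_{j\in\mathcal I}$. Put $v(t)=\mathbb E|y(t)|_\Sigma^2$.

*Step 1: choice of a cutoff time.* Suppose $\Sigma\ne0$. By H1), there are $\kappa\in(0,\kappa^*)$ and $\eta>0$ with $\kappa T\ge(1+2\eta)\log N$ for large $N$. By (C.1), $v(t')\le cN$ for some $t'\in[T-2,T-1]$. For $t\le\ell_N:=\eta\kappa^{-1}\log N$, inequality (3.5) gives
$$v(t)\le cN^{-\eta}+c\int_t^\infty e^{-\kappa(r-t)/2}\,\mathbb E|\zeta^{\mathcal I}(r)|^2dr .\tag{C.2}$$
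Hence $\int_0^{\ell_N}v\,dt\le c$. If $\Sigma=0$, this holds with $\ell_N=T-1$. In both cases there is $\tau\le\ell_N$ such that
$$v(\tau)+\frac1N\sum_i\mathbb E|e_i(\tau)|^2\le c/\ell_N\to0 .\tag{C.3}$$

*Step 2: reduction to (P1).* Set $\mu$ and $\zeta$ to zero after $\tau$. Continue each ordinary error after $\tau$ with $u_i=K_{\theta_i}e_i$. Its tracking cost $\mathcal C_i=\|e_i-\mu\|_Q^2+\|u_i\|^2_{R_i}$ is then at most $J_i+c\,\mathbb E|e_i(\tau)|^2$.

Write $f^{[i]}=f^{\mathcal I\cup\{i\}}$, and put
$$\varepsilon_i^2=\|\zeta_i\|^2+\sum_{j\in\mathcal I}\|\zeta_j^{[i]}-\zeta_j^{\mathcal I}\|^2+\|\mu^{[i]}-\mu^{\mathcal I}\|^2 .$$
For different $i$, the projections $f\mapsto f^{[i]}-f^{\mathcal I}$ have orthogonal ranges. Bessel's inequality and (C.1) give $\sum_{i>k}\varepsilon_i^2\le c$.

Let $\chi_i(0)=0$ and
$$d\chi_i=\bar A_{\theta_i}\chi_i\,dt+\big[(C_i+D_iK_{\theta_i})\chi_i+\Pi\zeta_i^{[i]}\big]dW_i+\Pi\sum_{j\in\mathcal I}(\zeta_j^{[i]}-\zeta_j^{\mathcal I})dW_j .$$
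Stability gives $\|\chi_i\|\le c\varepsilon_i$. The pair $(e_i^{[i]}+\chi_i,\ u_i^{[i]}+K_{\theta_i}\chi_i)$ solves (2.5) with assistance $\zeta^{\mathcal I}$. Since projections do not increase norms,
$$\bar J_{\theta_i}(a,\zeta^{\mathcal I},\mu^{\mathcal I})^{1/2}\le\mathcal C_i^{1/2}+c\varepsilon_i .$$
Square this and average over $i>k$. Then use (C.3), Lemma 3.2 and (3.4):
$$\begin{aligned}
\frac1N\sum_{i>k}J_i&\ge V^*+|a-a^*|_G^2+\|\zeta^{\mathcal I}\|^2_{G,[0,\tau]}-o(1)\\
&\ge V^*+|a-a^*|_G^2+v(0)-v(\tau)-o(1)\\
&\ge V^*+\Delta-o(1).
\end{aligned}$$
This proves i).

*Step 3: deterministic limits.* Return to the untruncated $\xi$ and $\zeta$, and put $\operatorname{Var}\xi(t)=\mathbb E|\xi(t)-\mathbb E\xi(t)|^2$. If $x^{(N)}\to m$ with $m$ deterministic, (C.1) gives
$$\limsup_N\int_0^{t_1}\operatorname{Var}\xi(t)\,dt\le c,$$
with $c$ independent of $t_1$. Since $-S$ is Hurwitz, $\operatorname{Var}\xi(t')\ge c^{-1}\|\zeta\|^2_{[0,t]}$ for all $t'\ge t$. As $t_1$ is arbitrary, $\|\zeta\|_{[0,t]}\to0$ for every $t$. By (C.1) and (C.2), $v(0)\to0$; this is trivial if $\Sigma=0$.

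Along a subsequence, $\xi(0)$ converges to some $a$. Then $\Sigma_j(x_{j0}-\Pi a)=0$ for all $j\in\mathcal I$. Taking expectations of $\mu$ in (C.1) shows that $m-\Pi e^{S\cdot}a\in L^2(0,\infty)$. Only one $a$ has this property, and for $m=m^*$ it is $a^*$, which would give $\Delta=0$. This proves ii). $\square$
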